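\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}

\begin{document}

\title{Weighted Sampling Without Replacement\\ and Without Stream Modification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Braverman, Ostrovsky and Vorsanger (IPL 2015) reduced weighted $k$-sampling without replacement to $k$ instances of a unit sampler. Their Cascade Sampling depends on stream modification: the samples of each instance determine the input of the next.

We find the cost of removing this feedback, up to a factor $O(\log k)$, for exact reductions that never inspect the weights. For $k\ge2$ and a universe of $n\ge k^2+k$ elements, $\Omega(k^3\log n/\log k)$ instances are necessary and $O(k^3\log n)$ are sufficient in the worst case. Our reduction works with every unit sampler that is exact and never fails, and it allows elements to recur in the stream. Its substreams have to be chosen at random, since a deterministic choice needs exactly $\sum_{i<k}\binom ni$ instances.
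\end{abstract}

\section{Introduction}

\emph{Weighted sampling} is one of the basic ways to summarize a data stream. A single element is easy to draw with probability proportional to its weight, and $k$ independent copies of such a \emph{unit sampler} give a sample \emph{with replacement}. In a sample \emph{without replacement}, each draw must exclude the earlier ones. The set to be sampled is therefore unknown until the stream ends.

Braverman, Ostrovsky and Vorsanger \cite{bov} overcome this with Cascade Sampling. They connect $k$ unit samplers in a chain, and each one hands the element that it rejects or evicts to its successor. They call this idea \emph{stream modification}. The reduction never touches a weight, so it adds no rounding error.

Stream modification restricts both the sampler and the stream. An evicted element must be handed on with its entire weight, which is not available if that weight arrived in many separate updates. The sampler must also behave like a reservoir, either keeping its sample or taking the newest element. Although the reduction in \cite{bov} is stated for arbitrary unit samplers, it can fail without this property (Example~\ref{ex}).

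In this paper we ask whether stream modification can be removed. We call a reduction \emph{oblivious} if it fixes some subsets of the universe before the stream begins, runs a unit sampler on each, and computes its answer from their final samples. We show that an oblivious reduction can be exact with a number of instances that is only logarithmic in the size of the universe. We also show that this number must be nearly cubic in $k$ when the universe is large.

\subsection{Related Work}

Efraimidis and Spirakis \cite{es} and Cohen and Kaplan \cite{ck} sample without replacement by computing a real random key from each weight. For streams with recurring elements, see Cohen \cite{cohen} and Cohen, Pagh and Woodruff \cite{cpw}. These algorithms work directly with the weights, and for large $k$ they use much less space than ours. They are not black-box reductions.

The classical reduction without feedback is over-sampling, used by Chaudhuri, Motwani and Narasayya \cite{cmn}: draw with replacement until $k$ different elements appear. No fixed number of draws makes it exact. The only earlier exact oblivious reduction with a fixed number of instances that we know of is the trivial one, which samples the complement of every set of fewer than $k$ elements.

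The closest work in technique is that of Fotakis, Kalavasis and Tzamos \cite{fkt}. They turn samples from subsets into an exact sample from the whole set by coupling from the past \cite{pw}, and we use the same Markov chain moves. Their number of samples is bounded only in expectation, and their target set is known in advance. G\"obel, Liu, Manurangsi and Pappik \cite{glmp} make an approximate sampler exact by a rare, expensive branch that computes the target distribution. We also use a rare correction, but ours cannot read the weights or request more samples. It is based on inverse probability weighting \cite{ht} and is implemented with a pessimistic estimator \cite{rag}.

Our subsets come from a code, as in group testing \cite{ks,pr}. Our cubic lower bound is a reduction to known bounds on cover-free families \cite{dr,fur,swz}; we reproduce the part that we need.

\subsection{Results}

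Let $n$ be the size of the universe, known in advance, and let $2\le k<n$. All results concern exact reductions that learn about the weights only through a unit sampler, which is itself exact and never fails.

\begin{enumerate}
\item There is an oblivious reduction with $O(k^3\log n)$ instances, in which each element goes to $O(k^2\log n)$ instances. Both bounds hold on every run. After preprocessing that depends only on $n$ and $k$, the answer is computed in expected time polynomial in $k\log n$ (Theorem~\ref{upper}).
\item For $n\ge k^2+k$, both bounds are optimal among oblivious reductions up to a factor $O(\log k)$ (Theorem~\ref{cubic}).
\item If the subsets are chosen deterministically, the trivial reduction with $\sum_{i<k}\binom ni$ instances is optimal, even if the answer is computed with randomness (Theorem~\ref{det}).
\item A reduction with fewer than $k$ levels, in which the final samples of each level may determine the subsets of later levels, needs more than $\log_2\frac n{k+1}$ instances (Theorem~\ref{levels}).
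\end{enumerate}

Thus for fixed $k$, the $k$ levels of Cascade Sampling need $k$ instances, while every smaller number of levels needs $\Theta(\log n)$.

\subsection{Intuition}

Suppose that the elements of $T$ have been drawn from the universe $U$, and that $x$ is a weighted sample from $U\setminus T$. Take a set $S$ disjoint from $T$. If $x\in S$, replace $x$ by an independent sample from $S$. This move preserves the distribution of $x$, and it sends all elements of $S$ to one place. After enough moves the result no longer depends on $x$, so we can compute it without having $x$. We prepare enough sets to do this for every $T$, and we use them in random order.

Occasionally the sets run out. Then we need a true sample from $U\setminus T$, and Theorem~\ref{det} shows that no combination of other sets can stand in for it. However, the set $U\setminus T$ only has to be available with \emph{positive probability}. Before the stream begins we guess the entire answer, and we prepare the $k$ sets that this answer would need. A given answer is guessed with probability $n^{-k}$, so we multiply its missing probability by $n^k$. This is possible because the missing probability is below $n^{-k}$ \emph{for every possible outcome of the samplers}, over the random order alone.

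\section{Definitions}

Let $U=[n]=\{1,\dots,n\}$. An input determines weights $w:U\to\mathbb R_{\ge0}$, and it is fixed independently of all random choices. We write $w(S)=\sum_{x\in S}w(x)$ and $U_+=\{x:w(x)>0\}$, and we assume $|U_+|\ge k$. The main example is a stream of updates $(x,\Delta)$ with $\Delta>0$, where $w(x)$ is the sum of the updates to $x$.

\begin{definition}
An \emph{\textbf{instance}} of a unit sampler $\Lambda$ on $S\subseteq U$ receives the part of the input that concerns $S$. Its \emph{\textbf{sample}} is $x\in S$ with probability $w(x)/w(S)$, or the symbol $\bot$ if $w(S)=0$. Different instances use independent randomness.
\end{definition}

One unit sampler is WR2 from \cite{cmn}. On update $(x,\Delta)$ it adds $\Delta$ to a running total $W$ and adopts $x$ with probability $\Delta/W$.

\begin{definition}
A \emph{\textbf{$k$-sample without replacement}} is a random tuple that equals each tuple $\pi$ of $k$ distinct elements with probability
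\begin{equation}\label{target}
\prod_{i=1}^k\frac{w(\pi_i)}{w(U\setminus\{\pi_1,\dots,\pi_{i-1}\})}.
\end{equation}
\end{definition}

\begin{definition}
An \emph{\textbf{$r$-level reduction with $s$ instances}} has a private random string $\rho$. At each of $r$ levels it chooses subsets of $U$, as a function of $\rho$ and the samples from earlier levels, and receives the sample of a new instance on each. It uses at most $s$ instances on every run. Its output is a function of $\rho$ and the samples, and must be a $k$-sample without replacement. A one-level reduction is \emph{\textbf{oblivious}}, and its list of subsets is its \emph{\textbf{layout}}.
\end{definition}

Drawing $X_i$ from $U\setminus\{X_1,\dots,X_{i-1}\}$ for $i=1,\dots,k$ is a $k$-level reduction with $k$ instances. Cascade Sampling carries it out in one pass when $\Lambda$ behaves like a reservoir and each element arrives once. An oblivious reduction runs in one pass whenever $\Lambda$ does.

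\begin{example}\label{ex}
Let $\Lambda$ run two independent copies of WR2. It reports the first after an even number of inputs and the second after an odd number, so it holds a correct unit sample at all times. Run Algorithm~2 of \cite{bov} with $k=2$ on three elements $a,b,c$ of weight $1$. With probability $1/6$ the first instance reports $a,a,b$ in turn. It takes neither $b$ nor $c$ on arrival, so both are passed to the second instance. The output is then $(b,b)$ with probability $1/2$.
\end{example}

\section{Backward Sampling}\label{backward}

Put $\nu=\lceil\log_2n\rceil$, let $q$ be the power of two with $16k\le q<32k$, and set
\[
\ell=384k\nu,\qquad \mu=\ell/2,\qquad M=\ell q^2,\qquad b=24q^2\nu,\qquad L=2kb=M/8.
\]
Fix functions $h_1,\dots,h_\ell:U\to[q]$ such that any two distinct elements agree under at most $\ell/(4k)=96\nu$ of them. To see that they exist, draw the $h_j$ independently from a pairwise independent family. A given pair violates the condition with probability at most
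\[
\binom{\ell}{96\nu}q^{-96\nu}\le(e/4)^{96\nu}\le n^{-48},
\]
and there are fewer than $n^2$ pairs. Each function takes $O(\log n)$ bits to describe. They are drawn and checked once, in expected time polynomial in $n$, and are then fixed for all inputs.

The sets $B(j,a)=\{x:h_j(x)=a\}$ are called \emph{buckets}. We use two groups of instances.
\begin{itemize}
\item The \emph{pool} has one instance on $B(j,a)\cup B(j,a')$ for each $(j,a,a')\in[\ell]\times[q]^2$. Its size is $M$.
\item For each $t\in[2k]$, \emph{sweep} $t$ has one instance on $B(j,a)$ for each $(j,a)\in[\ell]\times[q]$.
\end{itemize}
Let $\mathcal O$ be the table of the samples of these instances.

\begin{lemma}\label{code}
Let $|T|<k$ and $y,y'\notin T$. Some bucket contains $y$ and avoids $T$. At least $\mu$ pool instances have sets that contain $y$ and $y'$ and avoid $T$.
\end{lemma}
\begin{proof}
There are at most $2|T|\ell/(4k)\le\ell/2$ indices $j$ for which $h_j(y)$ or $h_j(y')$ lies in $h_j(T)$. For every other $j$, take the bucket $B(j,h_j(y))$ and the pool instance $(j,h_j(y),h_j(y'))$. \qed
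\end{proof}

Let $|T|<k$. An instance with set $S$ and sample $Y$ defines a map on $U_+\setminus T$, which we call its \emph{move for $T$}:
\begin{equation}\label{move}
x\mapsto
\begin{cases}
Y,&\text{if $x\in S$ and $S\cap T=\emptyset$;}\\
x,&\text{otherwise.}
\end{cases}
\end{equation}
In the first case $w(S)>0$, so $Y\in U_+\setminus T$.

Let $\omega=(\omega_1,\dots,\omega_L)$ be independent uniform \emph{picks} from the pool. A pick is \emph{fresh} if it differs from all picks of smaller index. For $t\in[2k]$, \emph{block} $t$ consists of sweep $t$ and the picks $\omega_{(t-1)b+1},\dots,\omega_{tb}$. We define the following objects.
\begin{itemize}
\item $F_t^T$ applies the moves for $T$ of the fresh picks of block $t$, in order of index.
\item $G_t^T$ applies the moves for $T$ of sweep $t$ in a fixed order, and then applies $F_t^T$.
\item $V_t^T$ is the set of samples, other than $\bot$, of the instances in sweep $t$ that avoid $T$.
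\end{itemize}
By Lemma~\ref{code}, the first case of (\ref{move}) occurs at least once during the sweep, whatever the starting point. Hence the sweep maps $U_+\setminus T$ into $V_t^T$. We say that block $t$ \emph{closes for $T$} if $F_t^T$ is constant on $V_t^T$. In that case $G_t^T$ is constant on all of $U_+\setminus T$.

The following algorithm is an idealized one. It assumes an additional independent unit sample $Z_T$ from $U\setminus T$ for \emph{every} $T$ with $|T|<k$. We remove this assumption in Section~\ref{reduction}.

\begin{algorithm}[H]
\caption{Backward Sampling}\label{ideal}
\emph{Input: The table $\mathcal O$, the picks $\omega$, and the samples $Z=(Z_T)$}\\
\emph{Output: A tuple $(X_1,\dots,X_k)$}
\begin{enumerate}
\item Set $t=0$.
\item For $i=1,\dots,k$:
\begin{enumerate}
\item Set $T=\{X_1,\dots,X_{i-1}\}$. Look for the least $t'$ with $t<t'\le2k$ such that block $t'$ closes for $T$.
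\item If it exists, set $X_i=G_{t+1}^T\circ\dots\circ G_{t'}^T(x)$ for any $x\in V_{t'}^T$, and set $t=t'$.
\item Otherwise declare an \emph{overflow}, set $X_i=G_{t+1}^T\circ\dots\circ G_{2k}^T(Z_T)$, and set $t=2k$. An empty composition is the identity.
\end{enumerate}
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{exact}
The output of Algorithm~\ref{ideal} is a $k$-sample without replacement.
\end{lemma}
\begin{proof}
Let $p_T(x)=w(x)/w(U\setminus T)$ for $x\notin T$. A move for $T$, applied to an independent element with distribution $p_T$, preserves that distribution. Indeed, if $S$ avoids $T$ and $w(S)>0$, then each $y\in S$ has probability $p_T(S)w(y)/w(S)=p_T(y)$ afterwards, and nothing changes outside $S$. In all other cases the move is the identity.

Now fix $\omega$. Since only fresh picks act, no instance is used twice in the blocks. Condition on $X_1,\dots,X_{i-1}$ and on the value $t$ at the start of iteration $i$. This event is determined by the samples used in blocks $1,\dots,t$ and by the $Z_{T'}$ with $|T'|<i-1$. Therefore $Z_T$ and the samples used in later blocks are still independent and have their original distributions.

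In both (b) and (c) we have
\[
X_i=G_{t+1}^T\circ\dots\circ G_{2k}^T(Z_T),
\]
because in (b) the map $G_{t'}^T$ is constant. So the conditional distribution of $X_i$ is $p_T$, which gives (\ref{target}). \qed
\end{proof}

Fix any values of $\mathcal O$ and $Z$ that have positive probability. For $g\in U^k$ let
\[
\beta(g)=P_\omega(\text{Algorithm~\ref{ideal} overflows and outputs }g),
\]
and write $T_i=\{g_1,\dots,g_{i-1}\}$. To decide whether this event occurs, we may stop the algorithm at the first $X_i\ne g_i$. So the event depends on $Z$ only through $Z_{T_1},\dots,Z_{T_k}$.

\begin{lemma}\label{coin}
We have $\beta(g)\le1/(2n^k)$. Given $\mathcal O$, $g$ and $Z_{T_1},\dots,Z_{T_k}$, a coin with heads probability exactly $n^k\beta(g)$ can be tossed using fair bits, in expected time polynomial in $k\log n$.
\end{lemma}
\begin{proof}
We construct a positive, efficiently computable function $\Phi_\tau$ of the first $\tau$ picks such that
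\begin{equation}\label{three}
\Phi_0\le\frac1{2n^k},\qquad
E(\Phi_{\tau+1}\mid\omega_1,\dots,\omega_\tau)\le\Phi_\tau,\qquad
\Phi_L\ge1\text{ on }\mathcal E,
\end{equation}
where $\mathcal E$ is the event that defines $\beta(g)$.

Let $V\subseteq U_+$ be the set of elements that occur in $\mathcal O$. A \emph{test} is a pair $\theta=(i,\{y,y'\})$ with $i\in[k]$ and distinct $y,y'\in V\setminus T_i$. There are at most $k|V|^2\le n^3$ tests. By Lemma~\ref{code}, we can assign to each test $\mu$ pool instances that contain $y$ and $y'$ and avoid $T_i$. Let $c_\tau(\theta)$ count how many of the first $\tau$ picks are among these instances. Put $I_\tau=1$ if $c_\tau(\theta)<\mu/2$ for all tests, and $I_\tau=0$ otherwise.

Let $v_{t,\tau}$ be the number of the first $\tau$ picks that belong to block $t$. For a test $(i,\{y,y'\})$, apply to $y$ and $y'$ the moves for $T_i$ of the fresh picks among these. Let $A_{t,\tau}$ be the number of tests for which the two images differ. With $\gamma=1/(4q^2)$, define
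\begin{align*}
\varphi_{t,\tau}&=1+16n\,A_{t,\tau}(1-\gamma)^{b-v_{t,\tau}},\\
\Phi_\tau&=\frac{I_\tau}{(16n)^k}\prod_{t=1}^{2k}\varphi_{t,\tau}
\;+\;\sum_\theta2^{c_\tau(\theta)-\mu/2}\Bigl(1+\frac\mu M\Bigr)^{L-\tau}.
\end{align*}
This is positive, since $I_\tau=1$ when there are no tests.

\emph{Initial value.} We have $\varphi_{t,0}\le1+16n^4e^{-6\nu}\le2$, so the first term is at most $(4n)^{-k}\le1/(4n^k)$. Since $L=M/8$, the second term is at most
\[
n^3\,2^{-\mu/2}e^{\mu/8}\le n^3\,2^{-\mu/4}\le n^{3-48k}\le1/(4n^k).
\]

\emph{One step.} Each count $c_\tau(\theta)$ increases with probability $\mu/M$, so the second term is a martingale. If $I_\tau=0$, the first term stays zero. Suppose that $I_\tau=1$ and that the next pick belongs to block $t$. Only the factor for this block changes. Take a test counted by $A_{t,\tau}$. Its two current images form another test with the same $i$, and more than $\mu/2$ of the instances assigned to that test have not been picked. With probability at least $\mu/(2M)=\gamma$ the next pick is one of them, in which case it is fresh and merges the two images. Merged images never separate. Hence the conditional expectation of $A_{t,\tau+1}$ is at most $(1-\gamma)A_{t,\tau}$, and that of $\varphi_{t,\tau+1}$ is at most $\varphi_{t,\tau}$.

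\emph{Final value.} Suppose that $\mathcal E$ occurs. By the time of the first overflow, each of the $2k$ blocks has been examined for one of the sets $T_i$, and at most $k-1$ have closed. Every other block has $A_{t,L}\ge1$ and thus $\varphi_{t,L}\ge16n$. If $I_L=1$, the first term is therefore at least $1$. If $I_L=0$, the second term is at least $1$.

This proves (\ref{three}), and hence $\beta(g)\le E\,\Phi_L\le1/(2n^k)$.

\emph{The coin.} Continue with probability $n^k\Phi_0$, and otherwise return tails. Then generate the picks in order. At step $\tau$, choose the pool instance $z$ with probability
\[
\frac{\Phi_\tau(\omega_1,\dots,\omega_{\tau-1},z)}{M\,\Phi_{\tau-1}(\omega_1,\dots,\omega_{\tau-1})},
\]
and return tails with the remaining probability. At the end, if $\omega\in\mathcal E$, return heads with probability $1/\Phi_L$. In all other cases return tails. These are valid probabilities by (\ref{three}). Their product telescopes, so each $\omega\in\mathcal E$ contributes $n^kM^{-L}$ to the probability of heads. The total is $n^k\beta(g)$.

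The numbers $L$, $M$ and $|V|$ are polynomial in $k\log n$. All the probabilities above are rationals of polynomial length that can be computed in polynomial time. Each choice can thus be made exactly from fair bits by rejection. \qed
\end{proof}

\section{Oblivious Reduction and Resulting Algorithm}\label{reduction}

We now keep only $k$ of the samples $Z_T$, namely those along a randomly guessed answer.

\begin{algorithm}[H]
\caption{Oblivious Sampling}\label{real}
\emph{Input: An input over $U$ with $|U_+|\ge k$, and a unit sampler $\Lambda$}\\
\emph{Output: A $k$-sample without replacement}
\begin{enumerate}
\item Choose $g$ uniformly from $U^k$, and put $T_i=\{g_1,\dots,g_{i-1}\}$.
\item Start the pool, the sweeps, and one instance on each distinct set $U\setminus T_i$, $i\in[k]$.
\item Pass each update to the instances whose sets contain its element. At the end, read the samples $\mathcal O$ and $Z_{T_1},\dots,Z_{T_k}$.
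\item Toss the coin of Lemma~\ref{coin}. On heads, output $g$.
\item On tails, run Algorithm~\ref{ideal} on $\mathcal O$ with new picks, abandoning the run if it overflows. Repeat with the same $\mathcal O$ until a run finishes, and output its result.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{upper}
Let $\Lambda$ be any exact unit sampler that never fails, and let $|U_+|\ge k$. With the functions $h_j$ fixed as in Section~\ref{backward}, Algorithm~\ref{real} is an oblivious reduction with $O(k^3\log n)$ instances. Each element belongs to $O(k^2\log n)$ of them. Steps 4 and 5 take expected time polynomial in $k\log n$.
\end{theorem}
\begin{proof}
There are at most $\ell q^2+2k\ell q+k$ instances, and an element belongs to at most $\ell(2q-1)+2k\ell+k$ of them.

For the analysis, generate the whole family $Z$ independently of $g$, and reveal only $Z_{T_1},\dots,Z_{T_k}$ to the algorithm. This does not change the distribution of what it sees. Fix $\mathcal O$ and $Z$. Let $\alpha(\pi)$ be the probability over $\omega$ that Algorithm~\ref{ideal} outputs $\pi$ without an overflow. Such a run does not read $Z$. By Lemma~\ref{coin}, the probability of an overflow is
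\[
\varepsilon=\sum_{g\in U^k}\beta(g)\le\frac12 .
\]
So step 5 takes at most two runs in expectation, each of polynomial length, and returns $\pi$ with probability $\alpha(\pi)/(1-\varepsilon)$. Averaging over $g$, Algorithm~\ref{real} outputs $\pi$ with probability
\[
\frac1{n^k}\,n^k\beta(\pi)+\frac1{n^k}\sum_{g\in U^k}\bigl(1-n^k\beta(g)\bigr)\frac{\alpha(\pi)}{1-\varepsilon}
=\beta(\pi)+\alpha(\pi).
\]
This is the probability that Algorithm~\ref{ideal} outputs $\pi$, given $\mathcal O$ and $Z$. Now average over $\mathcal O$ and $Z$ and apply Lemma~\ref{exact}. \qed
\end{proof}

With WR2 as the sampler, this gives exact one-pass sampling without replacement from streams of positive updates with recurring elements. The only arithmetic on weights is that of WR2 itself.

\section{Lower Bounds}

The results of this section hold even if the reduction is required to be correct only when all weights are real numbers in $[1,2]$.

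Let all weights be positive, and disregard instances on the empty set. A \emph{transcript} $\eta$ is a list of at most $s$ pairs $(S,y)$ with $y\in S$. Let $c(\eta,\pi)$ be the probability over $\rho$ that the reduction, when given the answers in $\eta$, requests exactly the sets in $\eta$ and outputs $\pi$. This number does not depend on $w$, and the probability of the output $\pi$ is the finite sum
\begin{equation}\label{rational}
\sum_\eta c(\eta,\pi)\prod_{(S,y)\in\eta}\frac{w(y)}{w(S)}.
\end{equation}
Both (\ref{target}) and (\ref{rational}) are rational functions of $w$. They agree on $[1,2]^n$, so they are identical.

\begin{theorem}\label{det}
Let $n>k$. If an oblivious reduction with $s$ instances has $R$ layouts of positive probability, then $Rs\ge\sum_{i<k}\binom ni$. In particular, the least number of instances for a deterministic layout is exactly $\sum_{i<k}\binom ni$.
\end{theorem}
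\begin{proof}
Let $Q$ be the product of $w(S)^s$ over all nonempty sets $S$ that occur in these layouts. Then $Q$ times (\ref{rational}) is a polynomial. Given $T$ with $|T|<k$, choose $\pi$ to begin with the elements of $T$. The linear form $w(U\setminus T)$ occurs in the denominator of (\ref{target}), so it divides $Q\prod_iw(\pi_i)$. It is irreducible and has at least two variables. Hence it is one of the factors $w(S)$ of $Q$, and $U\setminus T$ occurs in some layout. This proves the inequality. One instance on each set $U\setminus T$ attains it for $R=1$. \qed
\end{proof}

Algorithm~\ref{real} has at most $n^{k-1}$ layouts. For fixed $k$, this is within a factor $O(\log n)$ of the fewest that its number of instances permits.

For a linear order $\sigma$ of $U$, we say that the instances \emph{follow $\sigma$} if each returns the first element of its set in that order.

\begin{lemma}\label{order}
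For almost every $\rho$ the following holds for all orders $\sigma$: if the instances follow $\sigma$, the reduction outputs the first $k$ elements of $\sigma$ in order.
\end{lemma}
\begin{proof}
Give the $j$-th element of $\sigma$ weight $K^{-j}$, let $\pi$ consist of the first $k$ elements, and let $K\to\infty$. Then (\ref{target}) tends to $1$. The ratio $w(y)/w(S)$ tends to $1$ if $y$ is first in $S$, and to $0$ otherwise. So (\ref{rational}) tends to the probability over $\rho$ that the output is $\pi$ when the instances follow $\sigma$. This probability is therefore $1$, and there are finitely many orders. \qed
\end{proof}

\begin{lemma}\label{cover}
Fix a layout of positive probability of an oblivious reduction. For all $T$ with $|T|<k$ and all distinct $x,y\notin T$, some set of the layout contains $x$ and $y$ and avoids $T$.
\end{lemma}
\begin{proof}
Take an order that begins with the elements of $T$ and continues with $x,y$. Form a second order by exchanging $x$ and $y$. They differ in position $|T|+1\le k$, so by Lemma~\ref{order} some set of the layout has different first elements in the two orders. Such a set contains $x$ and $y$ and avoids $T$. \qed
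\end{proof}

The next lemma is a form of the standard bound for cover-free families. The argument is F\"uredi's \cite{fur}.

\begin{lemma}\label{furedi}
Let $d\ge1$, $D=d(d+1)/2$ and $m-d>eD$. Suppose that none of the sets $H_1,\dots,H_m\subseteq J$ is contained in the union of at most $d$ of the others. Then $|J|\ge D\ln(m-d)/(2\ln(eD))$.
\end{lemma}
\begin{proof}
Put $u=\lceil|J|/D\rceil$, so that $1\le u\le|J|$. Call a set \emph{special} if it has a subset of size at most $u$ that lies in none of the other sets. At most $\sum_{i\le u}\binom{|J|}i\le(e|J|/u)^u\le(eD)^u$ sets are special.

Suppose that $d+1$ of the sets, say $H'_0,\dots,H'_d$, are not special. Then $H'_i\setminus\bigcup_{j<i}H'_j$ has more than $u(d-i)$ elements. Otherwise it splits into at most $d-i$ pieces of size at most $u$, each inside another set, and $H'_i$ is covered by at most $d$ others. Summing over $i$ gives $|J|>uD$, a contradiction.

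Hence $m-d\le(eD)^u$. This forces $u\ge2$, so $|J|>(u-1)D\ge uD/2$, and the bound follows. \qed
\end{proof}

\begin{theorem}\label{cubic}
Let $k\ge2$ and $n\ge k^2+k$. With probability one, an oblivious reduction uses at least $k^3\log n/(192\log k)$ instances and sends every element to at least $k^2\log n/(96\log k)$ of them.
\end{theorem}
\begin{proof}
Fix a layout of positive probability. Put $d=\lfloor k/2\rfloor$, so that $k^2/12\le D\le k^2/4$. Choose any distinct elements $y_1,\dots,y_{k-d}$, and let $N$ be the set of the other $m=n-k+d$ elements. Let $J_i$ be the set of instances that contain $y_i$ and none of $y_1,\dots,y_{i-1}$. The sets $J_i$ are disjoint.

Fix $i$, and for $x\in N$ let $H_x$ be the set of instances in $J_i$ that contain $x$. If $N'\subseteq N\setminus\{x\}$ and $|N'|\le d$, then $T=N'\cup\{y_1,\dots,y_{i-1}\}$ has fewer than $k$ elements. Lemma~\ref{cover}, applied to $T$, $x$ and $y_i$, shows that $H_x\not\subseteq\bigcup_{x'\in N'}H_{x'}$. We have $m-d=n-k\ge k^2>eD$ and $n-k\ge\sqrt n$. Lemma~\ref{furedi} now gives
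\[
|J_i|\ge\frac{k^2\ln(n-k)}{48\ln k}\ge\frac{k^2\log n}{96\log k}.
\]
The case $i=1$ proves the second claim, since $y_1$ is arbitrary. Summing over the $k-d\ge k/2$ values of $i$ proves the first. \qed
\end{proof}

\begin{remark}
The bound on the number of instances remains true if the reduction may watch the running samples, as Cascade Sampling does. Let $\Lambda$ be WR2, and let the elements arrive once each in the order $1,\dots,n$. The probability of a full history is again rational in $w$. Lemma~\ref{order} holds with each running sample equal to the $\sigma$-first element received so far. Take $y_1<\dots<y_{k-d}$ to be the last elements of the stream. In every use of Lemma~\ref{cover} above, $y_i$ then arrives after $x$ and after all of $T$. So an instance has different histories under the two orders only if it contains $x$ and $y_i$ and avoids $T$, as before.
\end{remark}

Finally, we show that the dependence on $n$ appears as soon as one level of the cascade is removed.

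\begin{theorem}\label{levels}
If $r<k$, every $r$-level reduction with $s$ instances has $s>\log_2\frac n{k+1}$.
\end{theorem}
\begin{proof}
Suppose that $n\ge(k+1)2^s$, and fix $\rho$ as in Lemma~\ref{order}. After level $i$ we maintain elements $x_1,\dots,x_i$, a set $C_i$, and a list $R_i$ of all remaining elements. Consider the orders that consist of $x_1,\dots,x_i$, then $C_i$ in any order, and then $R_i$. The invariant is that all of them give the same transcript in the first $i$ levels. Initially $C_0=U$.

For all these orders the reduction requests the same $s_{i+1}$ sets at level $i+1$. Some $C\subseteq C_i$ with $|C|\ge2^{-s_{i+1}}|C_i|$ is contained in or disjoint from each of these sets. Choose $x_{i+1}\in C$, put $C_{i+1}=C\setminus\{x_{i+1}\}$, and form $R_{i+1}$ by placing $C_i\setminus C$ in front of $R_i$. A set of level $i+1$ that meets $C_{i+1}$ also contains $x_{i+1}$, so the invariant is preserved.

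By induction, $|C_i|\ge n2^{-(s_1+\dots+s_i)}-i\ge k+1-i\ge2$ for all $i\le r$. Thus two orders give the same full transcript and differ in position $r+1\le k$. This contradicts Lemma~\ref{order}. \qed
\end{proof}

\subsection{Discussion}

We have not closed the factor $\log k$ between Theorems~\ref{upper} and~\ref{cubic}. For $n$ large compared with $k$, it is the long-standing gap for cover-free families. By Lemma~\ref{cover}, an asymptotically smaller reduction would give smaller families than any we know of. A stronger lower bound could avoid that problem by using more of the identity between (\ref{target}) and (\ref{rational}).

Theorem~\ref{upper} applies in any model where the input can be filtered by element, provided that the unit sampler is exact and never fails. Small-space samplers for streams with deletions are usually allowed to fail, and the theorem does not cover them. It would also be interesting to find the dependence on $k$ for reductions with between $2$ and $k-1$ levels.

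\end{document}
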